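# Sharp limits for the spectral window of shallow graph convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tengler, Brune and Iglesias obtain a manifold limit for the training of shallow graph convolutional neural networks by confining the parameters to an informative spectral window. This is a range of indices in which every eigenvector of the graph Laplacian is close to the corresponding Laplace–Beltrami eigenspace. For $n$ points on an $m$-dimensional manifold, their conditions allow fewer than $n^{2/(3m)}$ modes. We determine how large such a window can be. On every closed manifold of dimension $m\ge2$, graph eigenvectors with index of order $K$ spread on average over at least order $K^2/n$ manifold modes. For $n^{m/(m+1)}\le K\le n/\log^3n$ this is sharp up to logarithms, again on every manifold. Consequently, whatever the neighborhood size, an informative window has $O(n^{m/(m+1)})$ modes, and only $O(\sqrt n)$ in the generic case of simple spectrum. Round spheres attain the first bound up to logarithms, and on square flat tori the optimal exponent is $m/(m+2)$. On the two-dimensional torus, $1/2$ is also the critical exponent for transferring the networks uniformly over bounded sets of signals.

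*2020 Mathematics Subject Classification:* 68T07, 58J50, 60B20, 62R30.

## 1 Introduction

Spectral graph convolutional neural networks (GCNNs) learn one filter coefficient for each eigenvector of a graph Laplacian. When the graph is built on random samples of a manifold, these coefficients describe the manifold only as far as the eigenvectors do. Any fixed number of eigenvectors is eventually reliable. To process finer signals on finer graphs, however, the number of modes has to grow with the number $n$ of samples.

Tengler, Brune and Iglesias [TBI26] build this growth into their analysis of training. They restrict all parameters to the first $K(n)$ graph eigenvectors, choosing $K(n)$ so that eigenvalues and eigenspaces are approximated uniformly below the cutoff. Their windows grow slowly, with an exponent that tends to zero as the dimension increases. In their experiment on the torus, the window has five modes at every resolution up to $n=2^{17}$.

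Here we ask how much of this restriction is necessary. The window can be enlarged by a power of $n$, but it then meets a barrier that no choice of manifold, kernel or neighborhood size in this framework removes.

**Roadmap of the approach.** The following heuristic locates the barrier. Let $\Phi:\mathcal M\to\mathbb R^L$ collect $L$ consecutive eigenfunctions with index of order $K$ and eigenvalues near $\lambda$. These eigenvalues typically fill an interval of length $\lambda L/K$. A sample point at $x$ changes the graph Laplacian on this block by about $\lambda/n$ times
$$2\lambda^{-1}\nabla\Phi(x)\nabla\Phi(x)^T-\Phi(x)\Phi(x)^T .$$
This matrix has rank at most $m+1$, while its mean is close to the identity. It must therefore fluctuate strongly, whatever the shape of the eigenfunctions. Summing over the sample suggests that the block is broadened to a width of at least $\lambda\sqrt{L/n}$. This exceeds its natural width when $L\ll K^2/n$.

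In that regime the noise is larger than the spectral gaps, so we do not use a perturbation expansion. Instead we estimate one covariance between the resolvent and a linear statistic of the sample, using an exact identity for the removal of a point. The matching positive results come from a Schur complement at frequency $1/h$, where $h$ is the neighborhood size, and a weighted matrix concentration estimate.

**Main results.** Theorem 3.1 establishes the resolution limit $K^2/n$ and its sharpness. Theorem 3.2 deduces that every informative window satisfies
$$K=O\Big(\sqrt{n\,\mathfrak m(K)}\Big),$$
where $\mathfrak m(K)$ is the largest multiplicity in the window, and shows that spheres and square flat tori attain the resulting exponents. Corollary 3.3 gives the consequences for the networks.

**Organization of the paper.** Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 contains sampling and interpolation estimates. The approximation result is proved in Section 5 and the broadening result in Section 6. The main theorems are deduced in Section 7.

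**Related works.** The window in [TBI26] rests on the estimates of [BIK14, GGHS20]. Sharper rates were obtained in [CG22, GLV25], and for Euclidean domains near the percolation threshold in [AV23]. The closest positive results for high indices are those of Wahl [Wah24], whose bounds for Gaussian kernels are explicit in the index and the gap, and Divol [Div26]. The latter obtains the relative error $(nh^m)^{-1/2}$ for well separated eigenvalues up to order $h^{-2}$. For $K\lesssim h^{-m}$, an error of this size is at least of order $(K/n)^{1/2}$. Comparing it with the relative gaps cannot certify more than $n^{m/(m+2)}$ modes on the sphere or $n^{m/(m+4)}$ on the torus. Theorem 3.2 exceeds both exponents.

The minimax lower bounds of [GLV25, CD25] concern a fixed index and the worst case over a class of distributions. Fluctuations at a fixed index are described in [LGLS25, BP26]. The leave-one-out analysis of [LGLS25] identifies the scalar version of the matrix displayed above, and is the closest precursor of Section 6. We know of no earlier lower bound for growing indices that applies to each individual manifold.

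In physics, Bouchbinder and Lerner [BL18] used formal perturbation theory and simulations to find the relative width $\sqrt{L/n}$ for an $L$-fold degenerate phonon band in a disordered periodic solid. Their crossover frequency corresponds to our torus exponent. Proposition 6.1 is a rigorous lower bound of this type, requiring neither degeneracy nor plane waves.

Weighting a perturbation by the distance to the spectrum, as in Section 5, is an idea from principal component analysis [MR15, JW23]. Comparing a local averaging operator with a function of the Laplacian, as in Lemma 4.3, goes back at least to [LM10].

## 2 Setup and notation

### 2.1 Proximity graphs and informative windows

Let $\mathcal M\subset\mathbb R^d$ be a smooth compact connected submanifold without boundary, of dimension $m\ge2$. We write $\mu$ for its normalized volume, $d_{\mathcal M}$ for its geodesic distance and $B(x,r)$ for geodesic balls. The operator $\Delta=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots$, eigenspaces $E(\lambda_k)$, and a fixed real orthonormal eigenbasis $(\varphi_k)$. Norms and inner products of functions without a subscript refer to $L^2(\mu)$, and $\|f\|_{H^j}=\|(1+\Delta)^{j/2}f\|$.

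We denote by $\mathfrak m(K)$ the largest multiplicity among $\lambda_1,\dots,\lambda_K$. The smallest distance from one of these to a different eigenvalue is $\Gamma_K$.

As in [GGHS20], the kernel $\eta\ge0$ is nonincreasing, supported in $[0,1]$ and Lipschitz on $[0,1]$, with $\eta(1/2)>0$ and $\int_{\mathbb R^m}\eta(|y|)\,dy=1$. Set $\sigma_\eta=\int y_1^2\,\eta(|y|)\,dy$. Given i.i.d. samples $\mathcal M_n=\{x_1,\dots,x_n\}$ from $\mu$, define
$$w(x,y)=\frac{2\operatorname{Vol}(\mathcal M)}{\sigma_\eta h^{m+2}}\,\eta\Big(\frac{|x-y|}h\Big),\qquad \Delta_nv(x_i)=\frac1n\sum_jw(x_i,x_j)\big(v(x_i)-v(x_j)\big).$$
Both Laplacians differ from those of [TBI26] by the factor $\operatorname{Vol}(\mathcal M)$, which affects none of the results.

Let $\mu_n$ be the empirical measure and $\langle\cdot,\cdot\rangle_n$ the inner product of $L^2(\mu_n)$. The graph energy is
$$\mathcal E_n(v)=\frac1{2n^2}\sum_{i,j}w(x_i,x_j)|v(x_i)-v(x_j)|^2 .$$
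Functions on $\mathcal M$ are restricted to $\mathcal M_n$ when they appear in discrete expressions. The eigenvalues of $\Delta_n$ are $\lambda_1^{(n)}\le\dots\le\lambda_n^{(n)}$, with orthonormal eigenvectors $\varphi_k^{(n)}$.

Put $\varepsilon_n=C(\log n)^{3/4}n^{-1/2}$ if $m=2$, and $\varepsilon_n=C(\log n/n)^{1/m}$ otherwise. Let $\Omega_n$ be the event that the $\infty$-Wasserstein distance between $\mu$ and $\mu_n$ is at most $\varepsilon_n$. By [GGHS20, Thm. 2], we can fix $C$ so that $\mathbb P(\Omega_n^c)=O(n^{-100})$. A deterministic sequence $h=h_n$ is *admissible* if $\varepsilon_n\ll h\ll1$, where $a\ll b$ means $a/b\to0$. We assume this throughout.

Let $T_n$ be an optimal transport map from $\mu$ to $\mu_n$ [TBI26, Sec. 2.3]. The extension $\mathcal P_n^*v=v\circ T_n$ is an isometry, and its adjoint $\mathcal P_n$ averages over the transport cells. The functions
$$e_k:=\mathcal P_n^*\varphi_k^{(n)}$$
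are orthonormal in $L^2(\mu)$. We measure their errors by
$$\delta_n(K)=\max_{k\le K}\operatorname{dist}\big(e_k,E(\lambda_k)\big),\qquad \operatorname{err}_k(N)=\operatorname{dist}\big(e_k,\operatorname{span}\{\varphi_j:|j-k|<N\}\big)^2 .$$

**Definition 2.1.** A deterministic sequence $K=K(n)\le n$ tending to infinity is an *informative window* for $h$ if
$$\max_{2\le k\le K}\big|\lambda_k^{(n)}/\lambda_k-1\big|+\delta_n(K)\longrightarrow0\quad\text{in probability.}$$

This is the approximation property established in [TBI26, Sec. 4]. There it is expressed through orthonormal bases aligned with the $e_k$. The two formulations agree by (7.1) below.

### 2.2 Shallow graph convolutional neural networks

We recall the networks of [TBI26]. Fix $\alpha\in(0,1]$ and a Lipschitz activation $\sigma$, and let $K$ be the last index of a multiplicity block. For a graph signal $v$ write $v_k=\langle v,\varphi_k^{(n)}\rangle_n$, and set
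$$b*_nv=\sum_kb_kv_k\varphi_k^{(n)},\qquad \|v\|_{\alpha,n}^2=\sum_k\Big(1+\sqrt{\lambda_k^{(n)}}\Big)^{2\alpha}v_k^2 .$$
The parameter space $\Theta_n$ consists of the triples $\theta=(a,b,c)$ of elements of $V_n=\operatorname{span}\{\varphi_k^{(n)}:k\le K\}$ with $\|a\|_{\alpha,n},\|b\|_n,\|c\|_{\alpha,n}\le1$. The neural response is
$$\psi_n(v,\theta)=\langle a,\sigma(b*_nv+c)\rangle_n .$$
A network is the integral of $\psi_n(v,\cdot)$ against a signed measure $\rho$ on $\Theta_n$.

Each ordered orthonormal eigenbasis $\phi=(\phi_k)$ of $\Delta$ defines a convolution $*$ and a response $\psi$ on $\mathcal M$ by the same formulas. It also defines the extensions
$$\mathcal S_{n,\alpha}^*v=\sum_{k\le K}\Bigg(\frac{1+\sqrt{\lambda_k^{(n)}}}{1+\sqrt{\lambda_k}}\Bigg)^{\alpha}v_k\phi_k,\qquad \mathcal Q_{n,\alpha}^*\theta=(\mathcal S_{n,\alpha}^*a,\mathcal S_{n,0}^*b,\mathcal S_{n,\alpha}^*c).$$
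The transfer errors of the convolution and of the neural response are
$$\mathcal C_n(K)=\inf_\phi\ \sup_{\|u\|\le1}\ \sup_{b\in V_n,\ \|b\|_n\le1}\big\|\mathcal P_n^*(b*_n\mathcal P_nu)-(\mathcal S_{n,0}^*b)*u\big\|,$$
$$\mathcal D_n(K)=\inf_\phi\ \sup_{\|u\|\le1}\ \sup_{\theta\in\Theta_n}\big|\psi_n(\mathcal P_nu,\theta)-\psi(u,\mathcal Q_{n,\alpha}^*\theta)\big| .$$
The convolution depends on the basis chosen in a multiple eigenspace. The infimum allows the most favorable choice for each sample.

### 2.3 Results used from the literature

Constants $c,C>0$ depend only on $\mathcal M$ and $\eta$. All estimates are for large $n$, and all $o(1)$ terms have deterministic bounds.

**(R1) Pointwise Weyl law** [Hör68]. Uniformly in $x\in\mathcal M$ and $s\ge0$,
$$\sum_{\lambda_j\le s}\varphi_j(x)^2=C_{\mathcal M}s^{m/2}+O\big(1+s^{(m-1)/2}\big).$$
In particular, $\lambda_k\sim(k/C_{\mathcal M})^{2/m}$ and $\mathfrak m(K)=O(K^{1-1/m})$.

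**(R2) Bernstein's gradient inequality** [FM10, IO22]. Let $\mathcal H_\omega=\operatorname{span}\{\varphi_j:\lambda_j\le\omega^2\}$ with $\omega\ge1$. Then $\|\nabla f\|_\infty\le C\omega\|f\|_\infty$ on $\mathcal H_\omega$. By duality, for any set $I$ of indices with $\lambda_j\le\omega^2$,
$$\sup_x\sum_{j\in I}|\nabla\varphi_j(x)|^2\le C\omega^2\sup_x\sum_{j\in I}\varphi_j(x)^2 .$$

**(R3) Eigenvalue approximation** [GGHS20, Thm. 4 and Cor. 1]. On $\Omega_n$, whenever $(1+\sqrt{\lambda_k})h\le c$,
$$|\lambda_k^{(n)}-\lambda_k|\le C\lambda_k\big(\varepsilon_n/h+(1+\sqrt{\lambda_k})h\big).$$

**(R4) Concentration** [Pin94, Tro12]. Let $X_1,\dots,X_{n'}$ be i.i.d., with $n/3\le n'\le n$ and $\|X_i\|\le b$. Suppose that either

- they take values in a separable Hilbert space and $\mathbb E\|X_i\|^2\le v$, or
- they are positive semidefinite matrices of size at most $n$, with the operator norm, and $b\|\mathbb EX_i\|\le v$.

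Then, with probability at least $1-n^{-100}$, their average is within $C(\sqrt{v\log n/n}+b\log n/n)$ of its expectation.

## 3 Main results and discussion

**Theorem 3.1 (Spectral resolution of the graph Laplacian).** On every manifold $\mathcal M$ as above, the following hold.

1. **Lower bound.** There is $c=c(\mathcal M,\eta)>0$ such that, for every admissible $h$ and all integer sequences with $Kh^m\to0$ and $1\le N\ll K^2/n$,
$$\liminf_{n\to\infty}\ \mathbb E\,\frac1K\sum_{k\le K}\operatorname{err}_k(N)\ge c .$$
2. **Sharpness.** If $n^{m/(m+1)}\le K\le n/\log^3n$, $h=(K\log n)^{-1/m}$ and $N\gg K^2\log^2n/n$, then $\max_{k\le K}\operatorname{err}_k(N)\to0$ in probability.

**Theorem 3.2 (Size of informative windows).**

1. **Universal barrier.** If $K$ is informative for some admissible $h$, then $K=O(\sqrt{n\,\mathfrak m(K)})$. In particular, $K=O(n^{m/(m+1)})$ on every manifold, and $K=O(\sqrt n)$ if the multiplicities are bounded.
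2. **Spheres.** On $\mathbb S^m\subset\mathbb R^{m+1}$ with $h=(\log n/n)^{1/(m+1)}$, every diverging $K\ll(n/\log^2n)^{m/(m+1)}$ is informative.
3. **Flat tori.** Let $\mathbb T^m=(\mathbb S^1)^m\subset\mathbb R^{2m}$ and $\epsilon>0$. If $h=n^{-1/(m+2)+o(1)}$, every diverging $K\le n^{m/(m+2)-\epsilon}$ is informative. No $K\ge n^{m/(m+2)+\epsilon}$ is informative for any admissible $h$.
4. **General gaps.** On any manifold, with $h=(\log n/n)^{1/(m+2)}$, a diverging $K$ is informative provided
$$K^{2/m}\ll\Gamma_K\,(n/\log n)^{2/(m+2)}\qquad\text{and}\qquad K^{1+3/m}\ll\Gamma_K^2\,n/\log^2n .$$

**Corollary 3.3 (Uniform transferability).** Let $K\to\infty$ run through last indices of multiplicity blocks.

1. On every manifold, $\delta_n(K)\le\mathcal C_n(K)\le2\sqrt2\,\delta_n(K)$.
2. If $K$ is informative, then $\mathcal D_n(K)\to0$ in probability.
3. On $\mathbb T^2$ with $\sigma(t)=\max\{t,0\}$, if $K\ge n^{1/2+\epsilon}$ for some $\epsilon>0$ and $Kh^2=O(1)$, then $\liminf_n\mathbb E\,\mathcal D_n(K)>0$.

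The proofs are completed in Section 7.

### 3.1 Comparison of the windows

The cutoff conditions in [TBI26, Sec. 2.1] require $h\ll1/K$ and a transport distance of smaller order than $h\Gamma_KK^{-1/2}$. This distance is at least $cn^{-1/m}$, so they force $K\ll n^{2/(3m)}$. The exponents of $n$ compare as follows.

| Manifold | Conditions of [TBI26] | Optimal exponent |
|---|---|---|
| $\mathbb S^m$ | at most $2/(3m)$ | $m/(m+1)$ |
| $\mathbb T^m$ | at most $2/(3m)$ | $m/(m+2)$ |
| simple spectrum | at most $2/(3m)$ | at most $1/2$ |

On spheres and tori the optimal exponent thus increases with the dimension. The spectrum is simple for a generic metric [Uhl76], and then the bound $\sqrt n$ holds in all dimensions.

The torus experiment of [TBI26] uses $h=(\log n)^{3/8}n^{-1/4}$ and a window of order $h^{-1/2}=n^{1/8+o(1)}$. The same graphs support windows of size $n^{1/2-\epsilon}$, and no other neighborhood size improves this exponent.

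If $\Gamma_K$ is of order $K^{-\beta}$, the conditions of [TBI26] also force $K\ll n^{1/(2m\beta+m+1)}$. Theorem 3.2(4) allows every exponent below the strictly larger number
$$\min\Big\{\frac{2m}{(m+2)(m\beta+2)},\ \frac m{2m\beta+m+3}\Big\}.$$

### 3.2 On the consequences for training

Consider a loss that is $1$-Lipschitz in the prediction, with total variation regularization, and use a basis that is optimal for $\mathcal D_n(K)$. The regularized empirical risks of $\rho$ and of $(\mathcal Q^*_{n,\alpha})_\#\rho$ then differ by at most $\|\rho\|_{TV}\,\mathcal D_n(K)$. This holds simultaneously for all training sets in the unit ball of $L^2(\mu)$, whatever their size and their dependence on $n$.

Our negative results concern this kind of uniformity. They make no assertion about training on a fixed finite set of signals.

## 4 Continuum-to-discrete estimates

Set $\mathcal H=\mathcal H_{1/h}$ and $M_jf(x)=\sup_{B(x,4h)}|\nabla^jf|$. Note that $\dim\mathcal H\le Ch^{-m}\ll n$, and that $w(x,y)\neq0$ implies $d_{\mathcal M}(x,y)\le2h$. The first two lemmas are variants of estimates in [BIK14, GGHS20].

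**Lemma 4.1 (Sampling).** For $f\in\mathcal H$ and $j=1,2$, we have $\|M_jf\|\le C\|f\|_{H^j}$. On $\Omega_n$,
$$\|f\circ T_n-f\|\le C\frac{\varepsilon_n}h\|f\|,\qquad\text{and so}\qquad\|f\|_n=(1+o(1))\|f\| .\tag{4.1}$$
If moreover $f\in\mathcal H_\omega$ with $1\le\omega\le1/h$, then on $\Omega_n$
$$\big|\mathcal E_n(f)-\|\nabla f\|^2\big|\le C\Big(\frac{\varepsilon_n}h+h\omega\Big)\omega^2\|f\|^2 .\tag{4.2}$$

*Proof.* The Sobolev embedding at scale $h$ gives
$$M_jf(x)^2\le Ch^{-m}\sum_{l=0}^mh^{2l}\int_{B(x,5h)}|\nabla^{j+l}f|^2\,d\mu .$$
Integrate in $x$ and use $\|\nabla^{j+l}f\|\le C\|f\|_{H^{j+l}}\le Ch^{-l}\|f\|_{H^j}$. This proves the first claim, and (4.1) follows from $|f\circ T_n-f|\le\varepsilon_nM_1f$.

Let $w^0$ be defined like $w$, with $d_{\mathcal M}(x,y)$ in place of $|x-y|$. On the supports of these kernels the two distances differ by $O(h^3)$. Since $\eta$ is bounded and monotone, perturbing the distance by at most $t\le h$ changes $w^0(x,\cdot)$ by at most $Cth^{-3}$ in $L^1(\mu)$. Hence
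$$\begin{aligned}\int|w(x,y)-w^0(x,y)|\,d\mu(y)&\le C,\\ \int|w(T_nx,T_ny)-w^0(x,y)|\,d\mu(y)&\le Ch^{-2}\Big(\frac{\varepsilon_n}h+h^2\Big).\end{aligned}\tag{4.3}$$
Now write $\mathcal E_n(f)=\frac12\iint w(T_nx,T_ny)(f(T_ny)-f(T_nx))^2\,d\mu\,d\mu$, and replace the kernel by $w^0$ using (4.3). Taylor's formula gives
$$f(T_ny)-f(T_nx)=\langle\nabla f(x),\exp_x^{-1}y\rangle+O\big(\varepsilon_nM_1f(x)+h^2M_2f(x)\big).$$
In normal coordinates,
$$\frac12\int w^0(x,y)\langle\nabla f(x),\exp_x^{-1}y\rangle^2\,d\mu(y)=(1+O(h^2))|\nabla f(x)|^2 .$$
The bounds on $M_1f$ and $M_2f$ now yield (4.2). ∎

Call a set $X\subset\mathcal M_n$ *regular* if every ball of radius $h/20$ contains between $cnh^m$ and $Cnh^m$ of its points. With suitable fixed constants, both $\mathcal M_n$ and $\mathcal M_n\setminus\{x_1\}$ are regular on $\Omega_n$. Define $\|\cdot\|_X$ and $\mathcal E_X$ by restricting the sums in $\|\cdot\|_n$ and $\mathcal E_n$ to $X$. For a function $v$ on $X$, put
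$$\mathcal Iv(x)=\frac{\sum_{y\in X}\chi(x,y)v(y)}{\sum_{y\in X}\chi(x,y)},\qquad\chi(x,y)=\big(1-d_{\mathcal M}(x,y)/h\big)_+ .$$

**Lemma 4.2 (Interpolation).** If $X$ is regular, then $\|\mathcal Iv\|\le C\|v\|_X$ and
$$\int\frac1n\sum_{y\in X}w(x,y)|\mathcal Iv(x)-v(y)|^2\,d\mu(x)\le C\mathcal E_X(v).\tag{4.4}$$
Moreover, there is $c_0>0$ such that, on $\Omega_n$, every $q\in L^2(\mu_n)$ orthogonal to the restrictions of all functions in $\mathcal H$ satisfies
$$\mathcal E_n(q)\ge c_0h^{-2}\|q\|_n^2 .\tag{4.5}$$

*Proof.* We first show that
$$\frac1{n^2h^{m+2}}\sum_{\substack{y,y'\in X\\ d_{\mathcal M}(y,y')\le3h}}|v(y)-v(y')|^2\le C\mathcal E_X(v).\tag{4.6}$$
Divide the geodesic from $y$ to $y'$ into $30$ equal parts. For each interior division point, choose a point of $X$ within distance $h/20$, uniformly and independently. This gives a path from $y$ to $y'$ whose edges have length at most $h/2$, so that $w\ge ch^{-m-2}$ on each of them.

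Apply Cauchy–Schwarz along the path, average over the choices, and sum over $y,y'$. A given edge is an interior step for $O((nh^m)^2)$ pairs, each time with probability $O((nh^m)^{-2})$. It is a first or last step for $O(nh^m)$ pairs, each time with probability $O((nh^m)^{-1})$. Its total weight is therefore bounded, which proves (4.6).

The value $\mathcal Iv(x)$ is a convex combination of values of $v$ in $B(x,h)$. Its weights are $O((nh^m)^{-1})$, and their gradients are $O((nh^{m+1})^{-1})$. Jensen's inequality gives $\|\mathcal Iv\|\le C\|v\|_X$. It also bounds $\|\nabla\mathcal Iv\|^2$ and the left side of (4.4) by a constant times the left side of (4.6). For $X=\mathcal M_n$, on $\Omega_n$, the same is true of $h^{-2}\|\mathcal P_n^*v-\mathcal Iv\|^2$.

Finally, let $f$ be the orthogonal projection of $\mathcal Iq$ onto $\mathcal H$. Then $\|\mathcal Iq-f\|\le h\|\nabla\mathcal Iq\|$ and $\|f\|\le C\|q\|_n$. Orthogonality and (4.1) give
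$$\|q\|_n\le\|q-f\|_n=\|\mathcal P_n^*q-f\circ T_n\|\le Ch\,\mathcal E_n(q)^{1/2}+o(1)\|q\|_n ,$$
and (4.5) follows. ∎

Next we consider the averaged operator $\Delta_hf(x)=\int w(x,y)(f(x)-f(y))\,d\mu(y)$. At high frequencies, its distance from $\Delta$ can be much larger than the spectral gaps. Most of that distance, however, does not affect the eigenvectors. Define
$$p(s)=\frac2{\sigma_\eta h^2}\int_{\mathbb R^m}\eta(|y|)\big(1-\cos(h\sqrt s\,y_1)\big)\,dy,\qquad A=p(\Delta)\ \text{ on }\mathcal H .$$
Differentiation shows that $p(0)=0$ and $\frac12\le p'\le1$ on $[0,h^{-2}]$.

**Lemma 4.3 (Bias).** For $f\in\mathcal H$,
$$|\langle(\Delta_h-A)f,f\rangle|\le Ch^2\|f\|_{H^1}^2 ,$$
and on $\Omega_n$ also $\|(\Delta_h-A)f\|_n\le Ch\|f\|_{H^1}$.

*Proof.* The norm $\|g\|_*=\|\sup_{B(\cdot,h)}|g|\,\|$ dominates $\|g\|$, and on $\Omega_n$ it dominates $\|g\|_n$. In polar coordinates at $x$, the volume element is $t^{m-1}v_x(t,\xi)\,dt\,d\xi$, where $v_x$ is smooth and $v_x=1-\frac{t^2}6\operatorname{Ric}(\xi,\xi)+O(t^3)$. With $\operatorname{Av}$ denoting the average over unit vectors $\xi$, set
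$$u_f(t)(x)=\operatorname{Av}\big[(f(x)-f(\exp_xt\xi))\,v_x(t,\xi)\big].$$
Differentiate in $t$, and apply the divergence theorem on $B(x,t)$ to the term in which the derivative falls on $f$. This gives
$$\partial_tu_f(t)=\frac tm\Delta f-t^{1-m}\int_0^ts^{m-1}u_{\Delta f}(s)\,ds+O\Big(t^3\sup_{B(\cdot,t)}\big(|\nabla f|+|\nabla^2f|\big)\Big).\tag{4.7}$$
There is no error of order $t^2$, because $\langle\nabla f(x),\xi\rangle\operatorname{Ric}(\xi,\xi)$ is odd in $\xi$.

The function $u^0_f(t)=\operatorname{Av}[1-\cos(t\xi_1\sqrt\Delta)]f$ satisfies (4.7) without the error term. For an eigenfunction with eigenvalue $\lambda$, this is the same computation for $\cos(\sqrt\lambda\,y_1)$ at the origin of $\mathbb R^m$.

Let $\kappa$ be the supremum of $\|u_f(t)-u_f^0(t)\|_*/\|f\|_{H^2}$ over $t\le h$ and $0\neq f\in\mathcal H$. It is finite. Since $\Delta f\in\mathcal H$ and $\|\Delta f\|_{H^2}\le h^{-2}\|f\|_{H^2}$, integrating (4.7) and using Lemma 4.1 gives
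$$\kappa\le Ch^4+\frac{\kappa}{2m}.$$
Hence $\kappa\le Ch^4$.

The operator $\Delta_h^0$ with kernel $w^0$ satisfies $\Delta_h^0f=\frac2{\sigma_\eta h^2}\int\eta(|y|)u_f(h|y|)\,dy$. Replacing $u_f$ by $u_f^0$ in this formula gives $Af$. Thus
$$\|(\Delta_h^0-A)f\|_*\le Ch^2\|f\|_{H^2}\le Ch\|f\|_{H^1}.$$
Let $Z$ be the compression of $\Delta_h^0-A$ to $\mathcal H$. The symmetric operator $(1+\Delta)^{-1/2}Z(1+\Delta)^{-1/2}$ is similar to $Z(1+\Delta)^{-1}$, so its norm is at most $Ch^2$. This proves both claims for $\Delta_h^0$.

To pass to $\Delta_h$, observe that (4.3) gives $\|(\Delta_h-\Delta_h^0)f\|_*\le Ch\|M_1f\|$ and
$$|\langle(\Delta_h-\Delta_h^0)f,f\rangle|\le\frac12\iint|w-w^0|\,(f(x)-f(y))^2\,d\mu\,d\mu\le Ch^2\|M_1f\|^2 .\qquad∎$$

**Lemma 4.4 (Sampling error).** With probability $1-O(n^{-2})$, all $f\in\mathcal H$ satisfy
$$\|(\Delta_n-\Delta_h)f\|_n^2\le Ch^{-2}\,\frac{\log n}{nh^m}\,\|f\|_{H^1}^2 .$$

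*Proof.* Condition on $x_i$, and equip $H^{m+1}(B(x_i,3h))$ modulo constants with the Hilbert norm
$$\|f\|_{(i)}^2=h^{-m}\sum_{l=1}^{m+1}h^{2l}\int_{B(x_i,3h)}|\nabla^lf|^2\,d\mu .$$
By the Sobolev embedding, the functional $f\mapsto w(x_i,y)(f(x_i)-f(y))$ has norm at most $Ch^{-m-2}\mathbf 1_{B(x_i,2h)}(y)$. Apply (R4) in the dual space with $b=Ch^{-m-2}$ and $v=Ch^{-m-4}$, and take a union bound over $i$. This gives
$$|(\Delta_n-\Delta_h)f(x_i)|\le Ch^{-2}\sqrt{\frac{\log n}{nh^m}}\,\|f\|_{(i)}\qquad\text{for all }i\text{ and }f .$$
The missing summand $j=i$ contributes only $Ch^{-2}n^{-1}\|f\|_{(i)}$. On $\Omega_n$, regularity gives
$$\frac1n\sum_i\|f\|_{(i)}^2\le C\sum_{l=1}^{m+1}h^{2l}\|\nabla^lf\|^2\le Ch^2\|f\|_{H^1}^2 .\qquad∎$$

## 5 Spectral approximation at high frequencies

For $\omega\ge1$ and $0<\gamma\le\omega^2$, define
$$R=\frac{\omega^2}\gamma,\qquad\mathcal N=\sup_{x\in\mathcal M}\ \sup_{0\le s\le8\omega^2}\ \sum_{|\lambda_j-s|\le\gamma}\varphi_j(x)^2,$$
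$$\vartheta=Rh^2+\sqrt{\frac{R\log n}{nh^m}}+R\log n\,\sqrt{\frac{\mathcal N}n}.$$
By (R1),
$$1\le\mathcal N\le C(\omega^{m-2}\gamma+\omega^{m-1}).\tag{5.1}$$

**Proposition 5.1.** There is $c_1>0$ with the following property. If $\omega h\le c_1$ and $\vartheta\le c_1$, then with probability at least $1-C/n$, every $k$ with $\lambda_k\le\omega^2$ satisfies
$$\operatorname{dist}\big(e_k,\operatorname{span}\{\varphi_j:|\lambda_j-\lambda_k|<\gamma\}\big)\le C\big(\sqrt\vartheta+\varepsilon_n/h\big).$$

*Proof.* We may assume $c_1\le1/4$. Then $1\le R\le\sqrt n$ and $\vartheta\ge n^{-1/2}$. Throughout, $j$ ranges over the indices with $\varphi_j\in\mathcal H$, and $p_j=p(\lambda_j)$.

*Step 1: Weights.* For $0\le s\le2\omega^2$, let $W_s=|A-s|+\gamma$, and put $\Sigma=R\mathcal N\log n+h^{-m}$. We claim that
$$\Delta+\omega^2\preceq CR\,W_s\ \text{ on }\mathcal H,\qquad\sup_x\sum_j\frac{|\nabla\varphi_j(x)|^2+\omega^2\varphi_j(x)^2}{|p_j-s|+\gamma}\le C\Sigma .\tag{5.2}$$
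The denominator is always at least $\gamma$, and it is at least $\lambda_j/4$ when $\lambda_j>8\omega^2$. This proves the first inequality.

For the second, cover $[0,8\omega^2]$ by $O(R)$ consecutive intervals of length $\gamma$. On the $l$-th closest one to $p^{-1}(s)$, the denominator is at least $cl\gamma$. By (R2), this interval contributes at most $CR\mathcal N/l$. Above $8\omega^2$, the range $4^l<\lambda_j\le4^{l+1}$ contributes at most $C2^{lm}$, by (R1) and (R2). Summing proves (5.2).

Note also that $\Sigma R\log n/n\le\vartheta^2$.

*Step 2: Concentration.* We show that, with probability $1-O(1/n)$, for all $s\in[0,2\omega^2]$ and $f\in\mathcal H$,
$$\big|\mathcal E_n(f)-\langle\Delta_hf,f\rangle\big|+\omega^2\big|\|f\|_n^2-\|f\|^2\big|\le C\vartheta\,\langle W_sf,f\rangle .\tag{5.3}$$
Changing $s$ by at most $\gamma$ changes $W_s$ by at most a factor $2$. It therefore suffices to treat $O(R)$ values of $s$. Fix one, and let
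$$\Psi(x)=\big((|p_j-s|+\gamma)^{-1/2}\varphi_j(x)\big)_j .$$
By (5.2), the matrices $\omega^2\Psi(x_i)\Psi(x_i)^T$ have norm at most $C\Sigma$, and their mean has norm at most $CR$. Thus (R4) controls the second term of (5.3).

For the first term, consider
$$H(x,y)=\tfrac12w(x,y)(\Psi(x)-\Psi(y))(\Psi(x)-\Psi(y))^T,\qquad\bar H=\iint H\,d\mu\,d\mu .$$
By (5.2) and Lemma 4.3,
$$\|H(x,y)\|\le C\Sigma h^{-m}\mathbf 1_{\{d_{\mathcal M}(x,y)\le2h\}},\qquad\|\bar H\|\le CR .$$
Split the indices into two fixed sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical measures $\mu'$ and $\mu''$. Applying (R4) to the matrices $\int H(x,x_i)\,d\mu(x)$ gives $\|\iint H\,d\mu\,d\mu''-\bar H\|\le C\vartheta$. Outside an event of probability $O(n^{-100})$, we have both this bound and $\sup_x\mu''(B(x,2h))\le Ch^m$.

Condition on such a $\mu''$, and apply (R4) to the matrices $\int H(x_i,y)\,d\mu''(y)$ for $i$ in the first set. They have norm at most $C\Sigma$ and mean of norm at most $CR$. We obtain
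$$\Big\|\iint H\,d\mu'\,d\mu''-\bar H\Big\|\le C\vartheta\qquad\text{with probability }1-O(n^{-100}).$$

We remove the splitting by averaging, as in Hoeffding's treatment of U-statistics [Hoe63]. The average of $\iint H\,d\mu'd\mu''$ over all splittings is $\hat H=\frac1{n(n-1)}\sum_{i\ne l}H(x_i,x_l)$. Since $\|H\|\le Cn^2$, Jensen's inequality gives
$$\mathbb E\big(\|\hat H-\bar H\|-C\vartheta\big)_+=O(n^{-98}).$$
By Markov's inequality, $\|\hat H-\bar H\|\le(C+1)\vartheta$ with probability $1-O(n^{-97})$. In the weighted basis, the form $\mathcal E_n$ has matrix $(1-\frac1n)\hat H$, and $R/n\le\vartheta$. This proves (5.3).

*Step 3: Elimination of the remaining modes.* We work on the intersection of $\Omega_n$ with the events of (5.3) and Lemma 4.4. By (4.1), restriction to $\mathcal M_n$ is injective on $\mathcal H$. Let $Q$ be the orthogonal projection of $L^2(\mu_n)$ onto the complement of its image.

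For small $c_1$, (4.5) gives $Q\Delta_nQ-s\succeq\frac12c_0h^{-2}$ on the range of $Q$. Define the Schur complement $Z_s$, a symmetric operator on $\mathcal H$, by
$$\langle Z_sf,f\rangle=\mathcal E_n(f)-s\|f\|_n^2-\big\langle(Q\Delta_nQ-s)^{-1}Q\Delta_nf,\,Q\Delta_nf\big\rangle_n .$$
Since $QAf=0$, Lemmas 4.3 and 4.4 give
$$h^2\|Q\Delta_nf\|_n^2\le C\Big(\frac{\log n}{nh^m}+h^4\Big)\|f\|_{H^1}^2\le C\vartheta\,\langle W_sf,f\rangle ,\tag{5.4}$$
where the last step uses (5.2). Combining (5.3), (5.4) and Lemma 4.3 yields
$$-\vartheta'W_s\preceq Z_s-(A-s)\preceq\vartheta'W_s,\qquad\vartheta':=C\vartheta\le\tfrac18 .\tag{5.5}$$

*Step 4: Eigenvalues and eigenvectors.* Completing the square shows that $Z_s$ and $\Delta_n-s$ have the same numbers of negative and of zero eigenvalues. Let $\lambda_k\le\omega^2$. For $s=p_k+2\vartheta'\gamma$, (5.5) makes $Z_s$ negative definite on $\operatorname{span}\{\varphi_j:j\le k\}$. For $s=p_k-2\vartheta'\gamma$, if this is nonnegative, it makes $Z_s$ positive definite on $\operatorname{span}\{\varphi_j:j\ge k\}$. Therefore
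$$|\lambda_k^{(n)}-p_k|\le2\vartheta'\gamma\le\gamma/4 .$$

Now take $s=\lambda_k^{(n)}$, and write $\varphi_k^{(n)}=f+q$ with $f\in\mathcal H$ and $q=Q\varphi_k^{(n)}$. Then $\|f\|\le2$, and the eigenvalue equation becomes
$$Z_sf=0,\qquad q=-(Q\Delta_nQ-s)^{-1}Q\Delta_nf .$$
Test the first equation against $\operatorname{sgn}(A-s)f$. By (5.5), we get $\langle|A-s|f,f\rangle\le\vartheta'\langle W_sf,f\rangle$, and hence
$$\langle|A-s|f,f\rangle\le2\vartheta'\gamma\|f\|^2 .$$
If $|\lambda_j-\lambda_k|\ge\gamma$, then $|p_j-s|\ge\gamma/4$. These modes therefore contribute at most $C\vartheta$ to $\|f\|^2$.

Finally, $\langle W_sf,f\rangle\le C\gamma$, so (5.4) gives $\|q\|_n^2\le C\vartheta h^2\gamma\le C\vartheta$. Since $\|e_k-f\|\le\|q\|_n+C\varepsilon_n/h$ by (4.1), the claim follows. ∎

## 6 Broadening of spectral blocks

Let the sequences $K$, $L$ and $\gamma$ satisfy
$$Kh^m\to0,\qquad L\ll\frac{K^2}n\ll L^2,\qquad\frac LK\ll\frac\gamma{\lambda_K}\ll\sqrt{\frac Ln}.\tag{6.1}$$
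Let $I=I_n\subset[K/2,K]$ be a deterministic block of $L$ consecutive integers, and put $\Phi=(\varphi_j)_{j\in I}:\mathcal M\to\mathbb R^L$. The spectral measure of this block with respect to the graph Laplacian is
$$\nu=\frac1L\sum_{k=1}^n\ \sum_{j\in I}\langle\varphi_j,\varphi_k^{(n)}\rangle_n^2\ \delta_{\lambda_k^{(n)}} .$$
With $\Lambda=\lambda^{(n)}_{\min I}$, we measure its spread at scale $\gamma$ by
$$\varrho=\int\min\{1,|s-\Lambda|/\gamma\}\,d\nu(s).$$
The center $\Lambda$ is random, so a common shift of the eigenvalues does not count as spread.

**Proposition 6.1.** Under (6.1), $\liminf_n\mathbb E\varrho\ge c$ for a constant $c=c(\mathcal M,\eta)>0$.

*Proof.* Write $\lambda=\lambda_{\max I}$ and $\bar\varrho=\mathbb E\varrho$. From (6.1) and (R1),
$$1\ll L\ll K\ll n,\qquad h^2\lambda\to0,\qquad\gamma\ll\lambda,\qquad\frac\lambda{n\gamma}\ll\frac LK .\tag{6.2}$$
Moreover, $\lambda_j=(1+o(1))\lambda$ for all $j\in I$. By (R3) and Lemma 4.1, on $\Omega_n$ and uniformly over unit vectors $a\in\mathbb R^L$,
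$$\Lambda=(1+o(1))\lambda,\qquad\|a\cdot\Phi\|_n^2=1+o(1),\qquad\mathcal E_n(a\cdot\Phi)=(1+o(1))\lambda .\tag{6.3}$$
By (R1) and (R2), $|\Phi|^2+\lambda^{-1}|\nabla\Phi|^2\le CK$ everywhere.

Every random quantity whose expectation is taken below is deterministically $O(n^{20})$. The event $\Omega_n^c$ thus contributes only $O(n^{-80})$, and we use estimates valid on $\Omega_n$ inside expectations without further comment. Squared norms and energies of vector-valued functions are summed over the components. The trace norm of a matrix is denoted by $\|\cdot\|_1$.

*Step 1: Resolvents.* Let $z=t+i\gamma$ with $0\le t\le2\lambda$. For functions of $t$, set
$$\mathbb J[g]=\frac1\gamma\int_0^{2\lambda}g\,dt,\qquad|g|_{\mathbb J}=\mathbb J[|g|^2]^{1/2},\qquad\mathbf E=\mathbb E\,\mathbb J .$$
The functions $r_s=\gamma/(s-z)$, $s\in\mathbb R$, satisfy $|r_s|\le1$ and $|r_s|_{\mathbb J}^2\le\pi$. Put $r=r_\Lambda$. Then $r_s-r=\gamma^{-1}(\Lambda-s)r_sr$. By (6.2), (6.3) and direct integration,
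$$|r|_{\mathbb J}^2=\pi+o(1),\qquad\mathbb J[|r|^2r]=\frac{i\pi}2+o(1),\qquad|(1-z/\lambda)r|_{\mathbb J}=o(1).\tag{6.4}$$
Define
$$U=\gamma(\Delta_n-z)^{-1}\Phi,\qquad F=\frac1n\sum_jU(x_j)\Phi(x_j)^T,\qquad\tau=\frac{\operatorname{tr}F}L=\int r_s\,d\nu(s).$$
The matrix $F$ is complex symmetric. Since $\nu$ has mass $1+o(1)$,
$$|\tau-r|_{\mathbb J}\le C\varrho+o(1).\tag{6.5}$$

Let $U^-,F^-,\tau^-$ be the same objects for the graph on $X=\mathcal M_n\setminus\{x_1\}$, keeping $w$ and the factor $1/n$. They are independent of $x_1$. The spectral theorem and (6.3) give
$$\begin{gathered}|\tau|\le\|F\|_{\rm op}\le2,\qquad|\tau|_{\mathbb J}\le C,\\ \|F\|_{\rm HS}^2\le2\|U\|_n^2,\qquad\mathbb J\|U\|_n^2\le(\pi+o(1))L .\end{gathered}\tag{6.6}$$
The same bounds hold for $U^-,F^-,\tau^-$.

*Step 2: Comparison of $U$ with a multiple of $\Phi$.* Set $Y=U-\tau\Phi$. Expanding the square gives $\|Y\|_n^2=\|U\|_n^2-(1+o(1))L|\tau|^2$. Hence
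$$\mathbb J\|Y\|_n^2\le L\big(\pi-|\tau|_{\mathbb J}^2+o(1)\big).$$
For the energy, write $\mathcal E_n(Y)=t\|Y\|_n^2+\langle(\Delta_n-t)Y,Y\rangle_n$, with the Hermitian inner product. Expand $Y$, and let $\Delta_n-t$ act on $U$ in each term containing $U$. Since $\|(\Delta_n-t)U\|_n\le\gamma\|\Phi\|_n$, we obtain
$$\mathcal E_n(Y)\le2\lambda\|Y\|_n^2+C\gamma\sqrt L\big(\|U\|_n+\sqrt L\,|\tau|\big)+\lambda L|\tau|^2\big(|1-z/\lambda|+o(1)\big).$$
By Cauchy–Schwarz and $\mathbb J[1]=2\lambda/\gamma$, applying $\mathbb J$ to the middle term gives at most $CL\sqrt{\gamma\lambda}=o(\lambda L)$. Using (6.4) for the other terms,
$$\mathbb J\big[\|Y\|_n^2+\lambda^{-1}\mathcal E_n(Y)\big]\le CL\big(|\tau-r|_{\mathbb J}+o(1)\big).\tag{6.7}$$
We also have $\|\Phi\|_X^2=(1+o(1))L$ and $\mathcal E_X(\Phi)\le\mathcal E_n(\Phi)$. The same argument therefore applies to $Y^-=U^--\tau^-\Phi$, and gives
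$$\mathbb J\big[\|Y^-\|_X^2+\lambda^{-1}\mathcal E_X(Y^-)\big]\le CL\big(|\tau^--r|_{\mathbb J}+o(1)\big).\tag{6.8}$$

*Step 3: Localization at $x_1$.* For $V:\mathcal M_n\to\mathbb C^L$, write $V_j=V(x_j)$ and
$$[V]^2=|V_1|^2+\frac1{n\lambda}\sum_jw(x_1,x_j)|V_1-V_j|^2 .$$
If the construction of $V$ does not depend on the ordering of the sample, exchangeability gives
$$\mathbb E[V]^2=\mathbb E\big(\|V\|_n^2+2\lambda^{-1}\mathcal E_n(V)\big).$$
This applies to $Y$, $\Phi$ and $\sqrt\varrho\,\Phi$. Together with the pointwise bounds on $\Phi$, it yields
$$\mathbb E[\Phi]^2\le CL,\qquad\mathbb E\big(\varrho\,[\Phi]^2\big)\le CL(\bar\varrho+o(1)),\qquad[\Phi]^2\le CK\ \text{ on }\Omega_n .\tag{6.9}$$

Extend $Y^-$ to $x_1$ by $Y_1^-=\mathcal IY^-(x_1)$ if $X$ is regular, and by zero otherwise. Put $U_1^-=\tau^-\Phi_1+Y_1^-$. Since $x_1$ has law $\mu$ and is independent of $X$, Lemma 4.2 bounds $\mathbf E[Y^-]^2$ by a constant times the expectation of the left side of (6.8). Thus, by (6.5), (6.7) and (6.8),
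$$\mathbf E[Y]^2+\mathbf E[Y^-]^2\le CL\big(\bar\varrho+\mathbb E|\tau-\tau^-|_{\mathbb J}+o(1)\big).\tag{6.10}$$
The right side is $O(L)$. With (6.6) and (6.9), this also gives
$$\mathbf E[\tau\Phi]^2+\mathbf E[U]^2+\mathbf E[U^-]^2\le CL .\tag{6.11}$$

*Step 4: The effect of one point.* Define the matrix-valued bilinear form
$$B_z(V,V')=\frac1{n\lambda}\sum_jw(x_1,x_j)(V_1-V_j)(V'_1-V'_j)^T-\frac z\lambda V_1V_1'^{\,T}.$$
It satisfies $\|B_z(V,V')\|_1\le3[V][V']$.

Test the equation for $U$ bilinearly against $U^-$ on $\mathcal M_n$. Test the equation for $U^-$ against $U$ on $X$, and subtract. The two left sides differ only by the terms involving $x_1$, so
$$\frac\lambda nB_z(U,U^-)=\gamma\Big(F^-+\frac1n\Phi_1(U_1^-)^T\Big)-\gamma\Big(F-\frac1nU_1\Phi_1^T\Big).$$
Equivalently,
$$D:=\frac{n\gamma}\lambda(F^--F)=B_z(U,U^-)-\frac\gamma\lambda\big(\Phi_1(U_1^-)^T+U_1\Phi_1^T\big).\tag{6.12}$$
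By (6.9), (6.11) and Cauchy–Schwarz, the last term has $\mathbf E\|\cdot\|_1\le CL\sqrt{\gamma/\lambda}=o(L)$. Hence $\mathbf E\|D\|_1\le CL$. Taking traces and using (6.2),
$$\mathbf E|\tau-\tau^-|\le\frac{C\lambda}{n\gamma}=o(L/K).\tag{6.13}$$
As $\tau$ and $\tau^-$ are bounded, it follows that $\mathbb E|\tau-\tau^-|_{\mathbb J}=o(1)$. The right side of (6.10) is therefore at most $CL(\bar\varrho+o(1))$.

Let $\Xi=B_\lambda(\Phi,\Phi)$, which does not depend on $t$. Bilinearity gives
$$\begin{aligned}B_z(U,U^-)-\tau^2\Xi={}&B_z(Y,U^-)+B_z(\tau\Phi,Y^-)\\&+\tau\tau^-(1-z/\lambda)\Phi_1\Phi_1^T+\tau(\tau^--\tau)\Xi .\end{aligned}$$
We estimate the four terms in $\mathbf E\|\cdot\|_1$.

- The first two are at most $CL(\sqrt{\bar\varrho}+o(1))$, by (6.10) and (6.11).
- For the third, (6.4)–(6.6) give $\mathbb J|\tau\tau^-(1-z/\lambda)|\le C\varrho+o(1)$. By (6.9), this term is at most $CL(\bar\varrho+o(1))$.
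- The fourth is $o(L)$, by (6.13) and $\|\Xi\|_1\le CK$.

Since $\bar\varrho\le2$, we conclude that
$$\mathbf E\|D-\tau^2\Xi\|_1\le CL\big(\sqrt{\bar\varrho}+o(1)\big).\tag{6.14}$$

*Step 5: A test matrix of bounded rank.* Let $S(x)$ be the orthogonal projection of $\mathbb R^L$ onto $\mathbb R\Phi(x)+d\Phi_x(T_x\mathcal M)$. Its rank is at most $m+1$. The centered matrix $\tilde S=S-\int S\,d\mu$ therefore satisfies
$$\|\tilde S\|_{\rm op}\le1,\qquad\|\tilde S\|_1\le2(m+1),\qquad\int\|\tilde S\|_{\rm HS}^2\,d\mu\le m+1 .$$
By exchangeability and (6.3), $\mathbb E\,\Xi=\mathrm{Id}+o(1)$ in operator norm. Hence
$$\mathbb E\operatorname{tr}\Xi=L+o(L),\qquad\mathbb E\operatorname{tr}\Big(\Xi\int S\,d\mu\Big)=O(1).$$
The matrix $\mathrm{Id}-S(x_1)$ annihilates the first-order Taylor polynomial of $\Phi$ at $x_1$. On $\Omega_n$ this gives
$$0\le\operatorname{tr}\big(\Xi\,(\mathrm{Id}-S(x_1))\big)\le\frac{Ch^2}\lambda\sum_{j\in I}M_2\varphi_j(x_1)^2 .$$
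By Lemma 4.1, the right side has expectation at most $Ch^2\lambda L=o(L)$. Altogether,
$$\mathbb E\operatorname{tr}\big(\Xi\,\tilde S(x_1)\big)=L+o(L).\tag{6.15}$$

*Step 6: Two estimates of one covariance.* Put $G=\mathbb J[\overline\tau F]$ and $G^-=\mathbb J[\overline{\tau^-}F^-]$, and consider
$$\mathcal K=-\frac{n\gamma}\lambda\,\mathbb E\operatorname{tr}\big(G\,\tilde S(x_1)\big).$$
The matrix $G$ is invariant under permutations of the sample, and $\|G\|_{\rm HS}\le C\sqrt L$ by (6.6). The matrices $\tilde S(x_j)$ are independent and centered. Cauchy–Schwarz and (6.1) give
$$|\mathcal K|=\frac\gamma\lambda\,\Big|\mathbb E\operatorname{tr}\Big(G\sum_{j=1}^n\tilde S(x_j)\Big)\Big|\le C\,\frac\gamma\lambda\sqrt{nL}=o(L).\tag{6.16}$$

On the other hand, $G^-$ is independent of $x_1$. We may thus replace $G$ by $G-G^-$ in the definition of $\mathcal K$. By (6.12),
$$\mathcal K=\mathbf E\Big[\overline\tau\operatorname{tr}\big(D\,\tilde S(x_1)\big)\Big]+\frac1L\,\mathbf E\Big[\overline{\operatorname{tr}D}\ \operatorname{tr}\big(F^-\tilde S(x_1)\big)\Big].$$
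The second term is $O(1)$, because $\|F^-\|_{\rm op}\|\tilde S\|_1\le C$ and $\mathbf E\|D\|_1\le CL$.

In the first term, use (6.14) to replace $D$ by $\tau^2\Xi$. By (6.4)–(6.6),
$$\mathbb J[|\tau|^2\tau]=\frac{i\pi}2+O(\varrho)+o(1).$$
Together with (6.9) and (6.15), this yields
$$\mathcal K=\frac{i\pi}2L+O\big(L\sqrt{\bar\varrho}\big)+o(L).$$
Comparison with (6.16) gives $\sqrt{\bar\varrho}\ge c-o(1)$, as claimed. ∎

## 7 Proofs of the main results

*Proof of Theorem 3.1(1).* Choose
$$L=\big\lceil N^{1/3}(K^2/n)^{2/3}\big\rceil,\qquad\gamma=\lambda_K\,(L/K)^{1/2}(L/n)^{1/4}.$$
Then $N\ll L$, and (6.1) holds. For a block $I$ as in Section 6, all but at most $2N$ of the indices $k\in I$ satisfy $\{j:|j-k|<N\}\subset I$. Hence
$$\sum_{j,k\in I}\langle\varphi_j,e_k\rangle^2\ge L-2N-\sum_{k\in I}\operatorname{err}_k(N).$$
We have $\langle\varphi_j,\varphi_k^{(n)}\rangle_n=\langle\varphi_j\circ T_n,e_k\rangle$. By (4.1) and Bessel's inequality, using these discrete inner products changes the left side by only $o(L)$. Since $\nu$ has mass $1+o(1)$, on $\Omega_n$ we obtain
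$$\varrho\le\frac1L\sum_{k\in I}\operatorname{err}_k(N)+\frac2\gamma\big(\lambda^{(n)}_{\max I}-\lambda^{(n)}_{\min I}\big)+o(1).$$

Sum this over at least $K/(3L)$ disjoint blocks in $[K/2,K]$. The eigenvalue differences add up to at most $\lambda_K^{(n)}\le2\lambda_K$. Proposition 6.1 holds for every sequence of blocks, and therefore uniformly over blocks. Taking expectations gives
$$(c-o(1))\frac K{3L}\le\frac1L\,\mathbb E\sum_{k\le K}\operatorname{err}_k(N)+\frac{4\lambda_K}\gamma .$$
The last term is $o(K/L)$ by (6.1), which proves the claim. The argument applies equally along subsequences. ∎

*Proof of Theorem 3.1(2).* The neighborhood size is admissible because $nh^m\ge\log^2n$. We may assume $N\le K$. Take $\omega^2=\lambda_K$ and $\gamma=c'\omega^2N/K$, with $c'>0$ a small constant.

Since $N\gg K^2/n\ge K^{1-1/m}$, (5.1) gives $\mathcal N\le N$ for large $n$. Integrating over $\mathcal M$ shows that, for $k\le K$, the inequality $|\lambda_j-\lambda_k|<\gamma$ implies $|j-k|<N$. Moreover, $\omega h\to0$, $R\le C\omega$, and
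$$\vartheta\le C\omega h^2+C\sqrt{\frac{K^2\log^2n}{nN}}\longrightarrow0 .$$
Proposition 5.1 concludes the proof. ∎

*Proof of Theorem 3.2.* (1) On $\Omega_n$ we have $\|\Delta_n\|\le Ch^{-2}$. An informative window therefore satisfies $\lambda_K=O(h^{-2})$, that is, $Kh^m=O(1)$.

Put $N=\mathfrak m(K)$, and suppose that $K^2/(nN)\to\infty$ along a subsequence. Then $K'=\lceil K^{1/2}(nN)^{1/4}\rceil$ satisfies $K'\ll K$, $K'h^m\to0$ and $N\ll K'^2/n$. For $k\le K'$, the eigenspace $E(\lambda_k)$ lies in $\operatorname{span}\{\varphi_j:|j-k|<N\}$. Thus $\operatorname{err}_k(N)\le\delta_n(K)^2$. As $\delta_n(K)\le1$ tends to zero in probability, this contradicts Theorem 3.1(1) for $K'$. The bound $O(n^{m/(m+1)})$ follows from (R1).

In the remaining positive statements we have $Kh^m\to0$. The eigenvalue condition then follows from (R3), and only $\delta_n(K)$ needs to be estimated.

(2) The eigenvalues of the sphere are $l(l+m-1)$. Each $\lambda_k$ is therefore at distance at least $\max\{1,\sqrt{\lambda_k}\}$ from every different eigenvalue. For $\omega=2^i\le2\sqrt{\lambda_K}$, $i\ge0$, take $\gamma=\omega/2$. Then $R=2\omega$ and $\mathcal N\le C\omega^{m-1}$. Since $h^{m+1}=\log n/n$,
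$$\vartheta\le C\Big(\omega h^2+\sqrt{\omega h}+\sqrt{\omega^{m+1}\log^2n/n}\Big).$$
This tends to zero uniformly in $i$. Proposition 5.1 now controls $\operatorname{dist}(e_k,E(\lambda_k))$ for $\omega^2/4<\lambda_k\le\omega^2$, and for $k=1$ when $i=0$. A union bound over the $O(\log n)$ values of $i$ finishes the proof.

(3) The eigenvalues of $\mathbb T^m$ are the integers $|\xi|^2$, $\xi\in\mathbb Z^m$. The multiplicity of $t$ is at most $t^{m/2-1+o(1)}$. To see this, fix $m-2$ coordinates and apply the divisor bound for sums of two squares. Thus $\mathfrak m(K)\le K^{1-2/m+o(1)}$, and (1) gives the negative statement.

For the positive one, take $\omega^2=\lambda_K$ and $\gamma=1$. The sum of $\varphi_j^2$ over an eigenspace is constant on the torus, so $\mathcal N\le\omega^{m-2+o(1)}$. Also $R=\omega^2$ and $\omega\le Cn^{1/(m+2)-\epsilon/m}$. Hence $\omega h$ and all three terms of $\vartheta$ tend to zero, and Proposition 5.1 applies.

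(4) Take $\omega^2=\lambda_K$ and $\gamma=\Gamma_K\le\lambda_2$. Then $R\le CK^{2/m}/\Gamma_K$, and $\mathcal N\le CK^{1-1/m}$ by (5.1). Since $\log n/(nh^m)=h^2$, the two hypotheses give $\vartheta\to0$ and $\omega^2h^2\le CRh^2\to0$. Proposition 5.1 applies again. ∎

*Proof of Corollary 3.3.* We first construct an aligned basis. For a multiplicity block $I\subset\{1,\dots,K\}$, the matrix $O=(\langle\varphi_j,e_k\rangle)_{j,k\in I}$ is a contraction. Write $O=W|O|$ with $W$ orthogonal, and set $\phi_k=\sum_{j\in I}W_{jk}\varphi_j$. Then
$$\langle\phi_k,e_k\rangle=|O|_{kk}\ge(|O|^2)_{kk}=1-\operatorname{dist}(e_k,E(\lambda_k))^2 .$$
This gives an orthonormal eigenbasis with
$$\max_{k\le K}\|e_k-\phi_k\|\le\sqrt2\,\delta_n(K).\tag{7.1}$$

(1) The upper bound is the convolution estimate of [TBI26, Sec. 5.2]. For the basis just constructed, the difference in the definition of $\mathcal C_n(K)$ equals
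$$\sum_{k\le K}b_k\langle u,e_k-\phi_k\rangle\phi_k+\sum_{k\le K}b_k\langle u,e_k\rangle(e_k-\phi_k).$$
Each sum has norm at most $\sqrt2\,\delta_n(K)$. For the first this follows from orthogonality, and for the second from Cauchy–Schwarz.

For the lower bound, let $\phi$ be any eigenbasis. Let $k$ attain the maximum in $\delta_n(K)$, which we may assume positive. Take $b=\varphi_k^{(n)}$, and let $u$ be the normalized component of $\phi_k$ orthogonal to $e_k$. Then
$$\begin{gathered}b*_n\mathcal P_nu=0,\qquad(\mathcal S_{n,0}^*b)*u=\langle u,\phi_k\rangle\phi_k,\\ \langle u,\phi_k\rangle=\operatorname{dist}(e_k,\mathbb R\phi_k)\ge\delta_n(K).\end{gathered}\tag{7.2}$$

(2) Use the basis from (7.1), and let $v\in V_n$ with $\|v\|_{\alpha,n}\le1$. For fixed $l$, the modes above $l$ contribute at most
$$\Big(1+\sqrt{\lambda_l^{(n)}}\Big)^{-\alpha}+\big(1+\sqrt{\lambda_l}\big)^{-\alpha}$$
to $\|\mathcal P_n^*v-\mathcal S_{n,\alpha}^*v\|$. The contribution of the first $l$ modes tends to zero in probability. Letting $n\to\infty$ and then $l\to\infty$ shows that this norm tends to zero in probability, uniformly in $v$. Now
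$$\psi_n(\mathcal P_nu,\theta)=\big\langle\mathcal P_n^*a,\ \sigma\big(\mathcal P_n^*(b*_n\mathcal P_nu)+\mathcal P_n^*c\big)\big\rangle ,$$
so the claim follows from the convolution estimate in (1) and the Lipschitz continuity of $\sigma$.

(3) On $\Omega_n$ the graph is connected, by (R3). Hence $e_1$ is constant, and the index $k$ in (7.2) is at least $2$. Take $\theta=(\varphi_1^{(n)},\varphi_k^{(n)},0)$ and $u$ as in (7.2). The graph response vanishes. Since $\phi_k$ has mean zero,
$$|\psi(u,\mathcal Q_{n,\alpha}^*\theta)|=\tfrac12\langle u,\phi_k\rangle\,\|\phi_k\|_{L^1(\mu)} .$$
By Zygmund's inequality [Zyg74], every normalized eigenfunction on $\mathbb T^2$ has $L^4(\mu)$-norm at most $5^{1/4}$. Hölder's inequality then gives $\|\phi_k\|_{L^1(\mu)}\ge5^{-1/2}$. As the basis was arbitrary,
$$\mathcal D_n(K)\ge\frac{\delta_n(K)}{2\sqrt5}\qquad\text{on }\Omega_n .$$
Finally, apply Theorem 3.1(1) with $K'=\lceil n^{1/2+\epsilon/2}\rceil$ and $N=\mathfrak m(K')=n^{o(1)}$. It gives
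$$\mathbb E\,\delta_n(K)\ge\mathbb E\,\delta_n(K')^2\ge c-o(1).\qquad∎$$

## 8 Outlook

Theorem 3.1(1) shows that a fixed fraction of the mass leaves every band of width $o(K^2/n)$. It remains open whether this fraction tends to one. We also do not know whether the logarithms in the positive results can be removed, or whether the optimal windows persist for neighborhood sizes near the connectivity threshold.

The torus $\mathbb T^2$ attains the exponent $1/2$ with multiplicities of subpolynomial growth. Whether some manifold with simple spectrum attains it is a separate question, tied to the smallest gaps between its eigenvalues.

Finally, Theorem 3.1(2) shows that graph eigenvectors still locate frequencies far beyond the informative window, although with less precision. This suggests replacing the cutoff by filters that vary slowly over about $k^2/n$ consecutive indices near index $k$. A training theory for such filters remains to be developed.

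## References

[AV23] S. Armstrong, R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.

[BIK14] D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4 (2014).

[BL18] E. Bouchbinder, E. Lerner. Universal disorder-induced broadening of phonon bands: from disordered lattices to glasses. *New J. Phys.* 20 (2018).

[BP26] E. Bae, W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.

[CD25] Y. Chaubet, V. Divol. Minimax spectral estimation of weighted Laplace operators. Preprint, 2025.

[CG22] J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60 (2022).

[Div26] V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.

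[FM10] F. Filbir, H. N. Mhaskar. A quadrature formula for diffusion polynomials corresponding to a generalized heat kernel. *J. Fourier Anal. Appl.* 16 (2010).

[GGHS20] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20 (2020).

[GLV25] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. Preprint, 2025.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).

[Hör68] L. Hörmander. The spectral function of an elliptic operator. *Acta Math.* 121 (1968).

[IO22] R. Imekraz, E. M. Ouhabaz. Bernstein inequalities via the heat semigroup. *Math. Ann.* 382 (2022).

[JW23] M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* 412 (2023).

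[LGLS25] C. Li, N. García Trillos, H. Li, L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803.

[LM10] G. Lebeau, L. Michel. Semi-classical analysis of a random walk on a manifold. *Ann. Probab.* 38 (2010).

[MR15] A. Mas, F. Ruymgaart. High-dimensional principal projections. *Complex Anal. Oper. Theory* 9 (2015).

[Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22 (1994).

[TBI26] J. Tengler, C. Brune, J. A. Iglesias. Manifold limit for the training of shallow graph convolutional neural networks. arXiv:2601.06025.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[Uhl76] K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.* 98 (1976).

[Wah24] M. Wahl. A kernel-based analysis of Laplacian Eigenmaps. arXiv:2402.16481.

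[Zyg74] A. Zygmund. On Fourier coefficients and transforms of functions of two variables. *Studia Math.* 50 (1974).
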